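# ∃ℝ-Complete Reliability Attacks on the Shapley Value: Threshold Centrality and Protected Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Istrate, Bonchiș and Brîndușescu study how to lower a player's Shapley value by paying to change the reliabilities of other players, and they solve several cases greedily. We show that in their threshold centrality game, for every fixed threshold $k\ge2$, it is $\exists\mathbb R$-complete to decide whether any fractional attack within a given budget lowers the target's value at all. This holds with unit costs and players who start out fully reliable. In this game a unique optimal attack can involve any algebraic number in $[0,1]$, and on some networks every successful rational attack needs superpolynomially many bits.

We also determine the complexity of the bicriteria attack they proposed, in which a second player's value may change by at most a given amount. Its exact decision version is $\exists\mathbb R$-complete for all five of their games. In the two credit games it is in P, NP-complete and $\exists\mathbb R$-complete when papers have at most two, three and four authors, respectively.

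## 1. Introduction

Control over a multi-agent system is often indirect: an actor who cannot touch an agent may still weaken it by acting on the others. Bachrach, Savani and Shah [4] examined such interventions in cooperative games whose players may fail. Istrate, Bonchiș and Brîndușescu [13] turned the idea into a budgeted optimization problem. The attacker pays to change the probabilities with which other players participate, in order to minimize the Shapley value of a target.

The optimal fractional attacks found in [13] all have the same shape. One goes through the players in a suitable order and pushes each reliability to an extreme until the money runs out. The one hardness result of [13] is also about selecting a set of players. This suggests that the only obstacle in general is to find the right players, so that good attacks would at least have short descriptions.

We show that there is a second obstacle: **for the games of [13], choosing the amounts can be as hard as solving arbitrary polynomial systems over the reals.** This happens even though the Shapley values are computable in polynomial time and are affine in each reliability. The relevant complexity class is $\exists\mathbb R$, which lies between NP and PSPACE [21]. Problems complete for it are outside NP unless $\mathrm{NP}=\exists\mathbb R$.

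**Contributions and outline.** Sections 2–4 give the problems, the tools and the formulas for the Shapley values.

Section 5 treats threshold centrality with a fixed threshold $k\geq 2$. According to [13, Corollary 1 and Theorem 3], lowering reliabilities never helps the attacker in this game. That statement is incorrect. In fact, deciding whether lowering them helps within a given budget is $\exists\mathbb R$-complete (Theorem 1). Theorem 2 gives unconditional lower bounds on the numbers that attacks in this game require.

Section 6 treats the bicriteria problem left open in [13]. The table gives the resulting classification of the exact decision problems for fractional attacks.

| Game | One target | One target, one protected player |
|---|---|---|
| Threshold centrality $\Gamma_{NC_2}$, fixed $k\ge2$ | **∃ℝ-complete** | **∃ℝ-complete** |
| Centralities $\Gamma_{NC_1}$, $\Gamma_{NC_3}$ | NP-complete | **∃ℝ-complete** |
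| Credit games, at most 4 authors, or no bound | NP-complete | **∃ℝ-complete** |
| Credit games, at most 3 authors | NP-complete | NP-complete |
| Credit games, at most 2 authors | P [13] | P |

The bold entries are the main contribution. The others use standard tools and show where the boundary lies. Proofs are in Section 7 and the Appendix.

## 2. Problem Statement and Games

An instance specifies a cooperative game on a player set $V$, a target $x$, baseline reliabilities $p^*\in(0,1]^V$ and a budget $B$. Lowering the reliability of player $j$ costs $L_j>0$ per unit, and raising it costs $R_j>0$ per unit. *Unit costs* means $L_j=R_j=1$ for all $j$. All input numbers are rational.

A *(fractional) attack* is a vector $p\in[0,1]^V$ with $p_x=p_x^*$ and total cost at most $B$. It is a *removal attack* if every changed reliability becomes $0$. We write $Sh_x(p)$ for the Shapley value of $x$ under reliabilities $p$, defined in Section 3. An attack is *beneficial* if $Sh_x(p)<Sh_x(p^*)$. We study three problems.

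- **Beneficial Attack.** Is there a beneficial attack?
- **Attack.** Given $\theta$, is there an attack with $Sh_x(p)\le\theta$?
- **Bicriteria Attack.** Given $\theta$, a protected player $y\ne x$ and $D\ge0$, is there an attack with $Sh_x(p)\le\theta$, $p_y=p_y^*$ and $|Sh_y(p)-Sh_y(p^*)|\le D$?

**The games.** We use the five games of [13]. In the *centrality games* [17] the players are the nodes of an undirected graph, and $N(u)$ is the set of neighbors of $u$. The value $v(S)$ of a coalition counts its members together with the outside nodes that have

- a neighbor in $S$, in $\Gamma_{NC_1}$;
- at least $k$ neighbors in $S$, in $\Gamma_{NC_2}$;
- weighted distance at most $d_{cut}$ from $S$, in $\Gamma_{NC_3}$.

Thus $\Gamma_{NC_1}$ is the case $k=1$ of $\Gamma_{NC_2}$, and it is also a special case of $\Gamma_{NC_3}$.

In the *credit games* [15] the players are authors of papers, and paper $P$ has a score $\operatorname{sc}(P)\ge0$. In the full credit game $\Gamma_{FC}$, $v(S)$ is the total score of the papers with some author in $S$. In the full obligation game $\Gamma_{FO}$, it is the total score of the papers with all authors in $S$.

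The next two examples use the formulas of Section 4.

**Example 1.** Take $\Gamma_{NC_2}$ with $k\ge2$ on a star with $k$ leaves, one of which is $x$. Let all reliabilities be $1$. Then $Sh_x=1+\frac1{k(k+1)}$, and removing another leaf lowers this to $1$. Hence Corollary 1 and Theorem 3 of [13] fail for this game. Their statements about $\Gamma_{NC_1}$ and $\Gamma_{NC_3}$ are not affected by the example.

**Example 2.** In $\Gamma_{FO}$, let $x$ have one paper with $a$ and two papers with $b$. Let $y$ have a single paper, written with both $a$ and $b$. Take unit scores and costs, $p_x^*=p_y^*=1$, $p_a^*=p_b^*=\frac12$, $B=1$ and $D=0$. The attacker minimizes $(p_a+2p_b)/2$ subject to $p_ap_b=\frac14$. The unique optimum has $p_a=1/\sqrt2$.

Example 2 also shows that the case $D=0$ differs from the *pairwise* problem of [13]. That problem forbids touching anyone who contributes to $Sh_y$, whereas here changes may offset each other.

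## 3. Technical Details

**Reliability extension.** Each player $j$ is *live* independently with probability $p_j$. The reliability extension [3] gives a coalition $S$ the expected value of $v$ on the live members of $S$. Its Shapley value $Sh_x(p)$ is the expected marginal contribution of $x$ in a uniformly random order of the players. We write $\ell(A)$ for the random number of live players in a set $A$.

**Polynomials.** We write $\|Q\|$ for the sum of the absolute values of the coefficients of a polynomial $Q$. A polynomial is *multilinear* if it has degree at most one in each variable, and *2-bounded* if it has degree at most two in each variable. For vectors and matrices, $|\cdot|$ is the Euclidean norm of the entries.

**The source of hardness.** The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. It is $\exists\mathbb R$-complete to decide whether equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ have a common solution with all variables in $[\frac12,2]$ [1].

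Replace any equation $XX=1$ by $X=1$, substitute $X=(1+3z)/2$, and clear denominators. We call the result a *cube system*. It is a list of multilinear polynomials $q_e\in\mathbb Z[z_1,\dots,z_n]$ of degree at most two with $\|q_e\|=O(1)$. It is *solvable* if they have a common zero in $[0,1]^n$. We may assume $n\geq2$.

**A basis for the reductions.** A multilinear function attains its minimum over a cube at a vertex. The next lemma shows that a single budget constraint lets it simulate squares.

**Lemma 1 ("Squares from a budget").** *Let $n,r\ge2$. Let $Q\in\mathbb Z[z_1,\dots,z_n]$ be 2-bounded, of degree at most $r$, with minimum $\mu$ on $[0,1]^n$. Put*
$$\mathcal A_n=\Big\{(a,b)\in[0,1]^{2n}:\ \sum_i(a_i+b_i)\le n\Big\}.$$
*There is a multilinear polynomial $F(a,b)$ of degree at most $r$ such that $2^rnF$ has integer coefficients and:*

1. *$F(0,0)=0$, and $F(z,\mathbf 1-z)=Q(z)$ for all $z\in[0,1]^n$;*
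2. *$F>\min\{0,\mu\}$ at every other point of $\mathcal A_n$.*

*For fixed $r$, both $\|F\|$ and the time to compute $F$ are polynomial in $n$ and $\|Q\|$.*

*Proof.* Put $t_i=a_i+b_i$ and $\lambda=\frac1n\sum_it_i$, so that $\lambda\in[0,1]$ on $\mathcal A_n$. Define
$$H=\sum_{i\ne j}t_i(1-t_j)=\sum_i(t_i-\lambda)^2+n(n-1)\lambda(1-\lambda).$$
The first expression shows that $H$ is multilinear. The second shows that $H\ge0$ on $\mathcal A_n$. It also shows that the zeros of $H$ there are exactly the origin and the points $(z,\mathbf 1-z)$.

Let $m_i=(a_i+1-b_i)/2\in[0,1]$. In every monomial of $Q$, replace each squared variable $z_i^2$ by $a_i(1-b_i)$ and each unsquared variable $z_i$ by $m_i$. This gives a multilinear polynomial $\widetilde Q$ with $|\widetilde Q(0,0)|\le\|Q\|$. Set
$$F=\widetilde Q-(1-\lambda)\widetilde Q(0,0)+(3\|Q\|+1)H.$$
Property 1 and the claims about coefficients are immediate. For property 2 it suffices to prove $F\ge\min\{0,\mu\}+H$ on $\mathcal A_n$. We use the fact that two products of numbers in $[0,1]$ differ by at most the sum of the absolute differences of their factors.

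Suppose $\lambda\ge\frac12$. Then $1-\lambda\le H$, and
$$\sum_i(t_i-1)^2=\sum_i(t_i-\lambda)^2+n(1-\lambda)^2\le H.$$
Since $a_i(1-b_i)=m_i^2-(t_i-1)^2/4$, we get $|\widetilde Q-Q(m)|\le\|Q\|H/4$. Hence $F\ge Q(m)+H\ge\mu+H$.

Suppose $\lambda\le\frac12$. Each factor $m_i$ or $a_i(1-b_i)$ is within $t_i$ of its value at the origin, so $|\widetilde Q-\widetilde Q(0,0)|\le\|Q\|n\lambda$. Also $H\ge n(n-1)\lambda/2\ge(n+1)\lambda/3$. Therefore
$$F\ge-\|Q\|(n+1)\lambda+(3\|Q\|+1)H\ge H.\qquad\square$$

To turn solvability into a strict inequality we use repeated squaring, following Schaefer and Štefankovič [23, Lemmas 2.7 and 2.8]. The Appendix proves the 2-bounded form that we need.

**Lemma 2.**

*(a) For every $m\ge1$ there is an explicit 2-bounded integer polynomial $T_m$ in $2m$ variables, of degree at most four and with $\|T_m\|=O(m)$, whose minimum on the unit cube lies in $[-2^{-2^m},0)$.*

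*(b) From a cube system one can compute in polynomial time a 2-bounded integer polynomial $Q$ of degree at most four, with $\|Q\|$ polynomially bounded. The minimum of $Q$ on the unit cube is negative if the system is solvable, and positive otherwise.*

## 4. Formulas for the Shapley Values

For integers $s\ge0$ define
$$\phi(s)=\frac{\max\{0,\,s+2-k\}}{(s+1)(s+2)},\qquad \phi_0(s)=\frac{\mathbf 1[s\ge k-1]}{s+1}.$$
Note that $0\le\phi\le\phi_0\le1$.

**Proposition 1.** *In $\Gamma_{NC_2}$, with $\ell_u=\ell(N(u)\setminus\{x\})$,*
$$\frac{Sh_x(p)}{p_x}=\mathbb E\min\Big\{1,\frac k{1+\ell(N(x))}\Big\}+\sum_{u\in N(x)}\mathbb E\big[p_u\phi(\ell_u)+(1-p_u)\phi_0(\ell_u)\big].\tag{1}$$
*In a credit game, a paper $P$ of $x$ whose other authors form the set $A$ adds $p_x\operatorname{sc}(P)\,g_A$ to $Sh_x(p)$, where*
$$g_A=\frac{\prod_{j\in A}p_j}{|A|+1}\ \text{ in }\Gamma_{FO},\qquad g_A=\mathbb E\frac1{1+\ell(A)}=\int_0^1\prod_{j\in A}(1-tp_j)\,dt\ \text{ in }\Gamma_{FC}.\tag{2}$$

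Formula (2) restates [13, Theorem 2]. Formula (1) extends the formula of [17] to unreliable players and corrects the corresponding part of [13, Theorem 1].

The games $\Gamma_{NC_1}$ and $\Gamma_{NC_3}$ are full credit games. Each node $u$ yields a paper of score one, whose authors are $N(u)\cup\{u\}$ or the ball of radius $d_{cut}$ around $u$, respectively.

The distribution of $\ell(A)$ can be computed with $O(|A|^2)$ additions and multiplications, by adding the players one at a time. So all these Shapley values are computable in polynomial time at rational points. Introducing a real variable for each intermediate result shows that *all three problems are in $\exists\mathbb R$ for all five games*.

## 5. Attacking Threshold Centrality

Call an instance of $\Gamma_{NC_2}$ *plain* if the graph is bipartite, costs are unit, the budget is an integer, and every baseline reliability is $1$. On a plain instance the attacker can only lower reliabilities.

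**Theorem 1.** *For every fixed $k\ge2$, Beneficial Attack and Attack are $\exists\mathbb R$-complete for $\Gamma_{NC_2}$, even on plain instances.*

The hardness persists if one only wants a rough location of the optimum. The construction also gives the correct statement about removal attacks.

**Corollary 1.** *Fix $k\ge2$ and consider plain instances of $\Gamma_{NC_2}$.*

*(a) Computing a vector within $\ell_\infty$-distance $1/5$ of some optimal attack is $\exists\mathbb R$-hard.*

*(b) Deciding whether there is a beneficial removal attack is NP-complete.*

The next result needs no complexity assumption.

**Theorem 2.** *Fix $k\ge2$ and consider $\Gamma_{NC_2}$.*

*(a) Let $Z\ne\emptyset$ be the zero set in $[0,1]^n$ of an integer polynomial. There is a plain instance with $n$ designated nodes whose reliabilities map the set of optimal attacks bijectively onto $Z$. Every algebraic number in $[0,1]$ occurs as a reliability in the unique optimal attack of some plain instance.*

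*(b) For every $m\ge1$ there is a plain instance, of size polynomial in $m$, that has beneficial attacks with rational reliabilities. In every such attack the denominators have at least $2^m-\log_2(32m)$ bits in total.*

A greedy pass through any order of the players produces rational numbers of polynomial length. So for large $m$, the instances in (b) have beneficial attacks, but no targeting order finds one. In particular, the best-of-four-orders solution for cycles [13, Theorem 5] has no analogue for this game on general graphs, however many orders are allowed.

## 6. Attacks with a Protected Player

In the other four games a single target always admits a short optimal attack. Protecting one player removes this guarantee.

**Theorem 3.** *For every fixed integer $D\ge0$, Bicriteria Attack is $\exists\mathbb R$-complete for each of the five games (with any fixed $k\ge1$ in $\Gamma_{NC_2}$). This holds with unit costs and baselines in $\{\frac12,1\}$. For $\Gamma_{FC}$ and $\Gamma_{FO}$ it holds when all papers have score one and at most four authors.*

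Unless $\mathrm{NP}=\exists\mathbb R$, the credit games need both the protected player and the fourth author.

**Theorem 4.**

*(a) Attack is NP-complete for $\Gamma_{NC_1}$, $\Gamma_{NC_3}$, $\Gamma_{FC}$ and $\Gamma_{FO}$. For the credit games it is already NP-hard with three authors per paper.*

*(b) For $\Gamma_{FC}$ and $\Gamma_{FO}$, Bicriteria Attack is in P if papers have at most two authors. It is NP-complete if they have at most three.*

Part (a) includes the intractability of fractional attacks in $\Gamma_{FO}$, which was conjectured in [13].

## 7. Proofs

### 7.1 Proof of Proposition 1

Condition on the set of live players, and assume that $x$ is live. In $\Gamma_{NC_2}$, the arrival of $x$ can add only $x$ and its neighbors to the set of counted nodes.

It adds $x$ exactly when fewer than $k$ live neighbors precede $x$. This gives the first term of (1).

It adds a neighbor $u$ exactly when $k-1$ live neighbors of $u$ precede $x$, and $u$ is not a live predecessor of $x$. If $\ell_u=s$, the first event has probability $\phi_0(s)$. Given that event, a live $u$ comes after $x$ with probability $(s+2-k)/(s+2)$. This gives the sum in (1).

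In $\Gamma_{FO}$, player $x$ gains a paper when all other authors are live and precede $x$. In $\Gamma_{FC}$ it does so when no live author precedes it. Finally, $\frac1{1+s}=\int_0^1(1-t)^s\,dt$ and $\mathbb E(1-t)^{\ell(A)}=\prod_{j\in A}(1-tp_j)$. $\square$

### 7.2 Proof of Theorem 1 and Corollary 1

We first show that a network can realize any multilinear polynomial, in such a way that the auxiliary nodes are never worth attacking.

**Lemma 3.** *Fix $k\ge2$. Let $r,B\ge1$ be integers, and let $F\in\mathbb Z[\xi_1,\dots,\xi_\nu]$ be multilinear of degree at most $r$. There are a bipartite graph, containing $x$ and "variable nodes" $1,\dots,\nu$, and rationals $c$ and $\kappa>0$ with the following property. Whenever $p_x=1$ and $\sum_{j\in V}(1-p_j)\le B$,*
$$Sh_x(p)\ \ge\ c+\kappa F(1-p_1,\dots,1-p_\nu),$$
*with equality if and only if all non-variable nodes have reliability $1$. For fixed $r$, the construction takes time polynomial in $\nu$, $B$ and $\|F\|$.*

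*Proof.* Create $x$, the variable nodes, and $h=80krB$ nodes called *anchors*. A *gadget of type $(A,d)$* is a new node adjacent to $x$, to a set $A$ of variable nodes, and to the first $d$ anchors. There are no other edges, so the graph is bipartite.

**Realizing the polynomial.** Suppose that a gadget and the anchors have reliability $1$. By Newton's forward difference formula, the gadget's term in (1) is
$$f_{A,d}=\mathbb E\,\phi(d+\ell(A))=\sum_{S\subseteq A}\Delta^{|S|}\phi(d)\prod_{i\in S}p_i,$$
where $\Delta\phi(s)=\phi(s+1)-\phi(s)$. For $s\ge k-2$ we have $\phi(s)=\frac k{s+2}-\frac{k-1}{s+1}$. Hence, for $d\ge k-2$,
$$\Delta^j\phi(d)=(-1)^jj!\,\frac{d-(k-2)-(k-1)j}{(d+1)(d+2)\cdots(d+j+2)}.\tag{3}$$
For $1\le j\le r$, the numerator is negative at $d=k-2$ and positive at $d=k(r+1)$. This is where $k\geq2$ is used. So for each nonempty $A$ with $|A|\le r$, these two choices of $d$ give opposite signs to the coefficient of $\prod_{i\in A}p_i$ in $f_{A,d}$.

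Start from $F(\mathbf 1-p)$. For $j=r,r-1,\dots,1$, cancel each monomial of degree $j$ by subtracting a nonnegative multiple of the appropriate $f_{A,d}$. This yields
$$F(\mathbf 1-p)=\text{const}+\sum_{A,d}\alpha_{A,d}f_{A,d},\qquad\alpha_{A,d}\ge0.$$
Each of the $r$ rounds increases the norm and the common denominator by at most a factor depending only on $k$ and $r$. So the $\alpha_{A,d}$ have a common denominator $\kappa=O_{k,r}(1)$, and $J:=\kappa\sum\alpha_{A,d}=O_{k,r}(\|F\|)$.

Insert $\kappa\alpha_{A,d}$ gadgets of each type $(A,d)$. Also insert $8h^2(J+1)$ gadgets of type $(\emptyset,h)$, called *guards*. If all gadgets and anchors have reliability $1$, then (1) equals $c+\kappa F(\mathbf 1-p)$ for a constant $c$. It remains to show that restoring these reliabilities to $1$ strictly lowers $Sh_x$.

**Restoring the gadgets.** The gadgets are exactly the neighbors of $x$, and no two of them are adjacent. Since $\phi\le\phi_0$, restoring them increases no term of the sum in (1). There are at least $k$ gadgets, so $\min\{1,k/(1+\ell(N(x)))\}$ is smallest exactly when all of them are live. The first term of (1) therefore drops strictly, unless all gadgets already had reliability $1$.

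**Restoring the anchors.** Now assume that all gadgets have reliability $1$. Let $X$ be the number of dead anchors, and let $\eta=\mathbb EX\le B$. We claim that for every integer $0\le X\le h$,
$$\phi(h-X)-\phi(h)\ge\frac X{4h^2}-\frac{10X(X-1)}{h^3}.\tag{4}$$
For $h/2\le s<h$, formula (3) gives
$$\phi(s)-\phi(s+1)=\frac{s+3-2k}{(s+1)(s+2)(s+3)}\ge\frac1{2h(h+1)}\ge\frac1{4h^2}.$$
This proves (4) for $X\le h/2$. For $X>h/2$ we have $X(X-1)\ge h^2/8$, so the right side of (4) is at most $-1/h$. The left side is at least $-\phi(h)\ge-1/h$. This proves the claim.

By independence, $\mathbb E[X(X-1)]\le\eta^2\le\eta h/80$. Taking expectations in (4), we see that restoring the anchors lowers each guard's term by at least $\eta/(8h^2)$. It raises each of the other $J$ terms by at most $\Pr[X>0]\le\eta$. In total, $Sh_x$ drops by at least $\eta$. $\square$

**The instance $I(Q)$.** Let $Q,n,r,\mu,F$ be as in Lemma 1. Apply Lemma 3 to $2^rnF$ with $B=n$, and call the resulting plain instance $I(Q)$. The amounts by which an attack lowers the $2n$ variable nodes form a point $(a,b)\in\mathcal A_n$. With $\kappa'=2^rn\kappa$, the two lemmas give the following facts.

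- The baseline value is $c$, and the optimal value is $c+\kappa'\min\{0,\mu\}$.
- If $\mu>0$, the only optimal attack is to change nothing.
- If $\mu<0$, the optimal attacks are exactly those that change only variable nodes and have $(a,b)=(z,\mathbf 1-z)$ for a minimizer $z$ of $Q$.

*Proof of Theorem 1.* Membership was shown in Section 4. Given a cube system, take $Q$ from Lemma 2(b). Then $I(Q)$ is built in polynomial time, and it has a beneficial attack exactly when the system is solvable. For Attack, use $Q=\sum_eq_e^2-1$ and $\theta=c-\kappa'$. $\square$

*Proof of Corollary 1.* For (a), take $Q$ from Lemma 2(b). If the system is unsolvable, the unique optimal attack is the all-ones vector. Otherwise every optimal attack has $a_1+b_1=1$, so some reliability is at most $\frac12$. Accuracy $1/5$ distinguishes the two cases.

For (b), membership in NP is clear. Given a Max-Cut instance with edge set $E$ and target size $K$, let
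$$Q=K-1-\sum_{ij\in E}(z_i+z_j-2z_iz_j).$$
This polynomial is multilinear, so it has a minimizer $z\in\{0,1\}^n$. Thus $\mu<0$ exactly when there is a cut of size at least $K$. In that case $(z,\mathbf 1-z)$ is a beneficial removal attack on $I(Q)$. Otherwise no attack is beneficial. $\square$

### 7.3 Proof of Theorem 2

(a) Let $Z$ be the zero set of $q$. Give each variable at least one copy, and enough copies to replace each of its powers by a product of distinct copies. This turns $q$ into a multilinear polynomial $\hat q$. Put
$$Q=\hat q^{\,2}+\sum(z_i-z_i')^2-1,$$
where the sum runs over all variables $z_i$ and all their copies $z_i'$. Then $Q$ is 2-bounded and $\mu=-1$. Its minimizers correspond bijectively to $Z$. In an optimal attack on $I(Q)$, the node lowered by $b_i=1-z_i$ has reliability $z_i$. Designate these nodes, for the original variables $z_i$.

Now let $\alpha\in[0,1]$ be a root of a nonzero $f\in\mathbb Z[z]$. Choose integers $i<j$ and $d>0$ such that $\alpha$ is the only root of $f$ in $[i/d,j/d]$. The polynomial
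$$q=f(z_1)^2+\big(dz_1-i-(j-i)z_2\big)^2$$
has exactly one zero in $[0,1]^2$, and that zero has $z_1=\alpha$.

(b) Take $I(T_m)$, so that $n=2m$ and $r=4$. Since $\mu<0$, every rational $z$ close enough to a minimizer gives a beneficial attack.

Consider any beneficial rational attack, and let $(a,b)$ be its point in $\mathcal A_n$. Lemma 3 gives $F(a,b)<0$, and Lemma 1 gives $F(a,b)\ge-2^{-2^m}$. The polynomial $32mF$ is multilinear with integer coefficients. If $\Pi$ is the product of the denominators of $a$ and $b$, then $32m\Pi F(a,b)$ is therefore a nonzero integer. Hence $\Pi\ge2^{2^m}/(32m)$. $\square$

### 7.4 Proof of Theorem 3

For $\Gamma_{NC_2}$ with $k\ge2$, add an isolated node $y$ and apply Theorem 1. The remaining cases follow once we treat $\Gamma_{FO}$, $\Gamma_{FC}$ and $\Gamma_{NC_1}$, which we do together.

The plan is to confine good attacks to a hyperplane by means of the budget, and to a sphere in that hyperplane by means of the protected player. The target's value will be a cubic that is hard to minimize on this sphere.

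**Step 1: a hard cubic.** Given a cube system, consider the following quadratic forms in the $d=2n+2$ variables $u_0,u_1,\dots,u_n,u_1',\dots,u_n',u_*$:

- $u_0^2\,q_e(u_1/u_0,\dots,u_n/u_0)$, for every $e$;
- $u_i^2+u_i'^2-u_0u_i$, for $1\le i\le n$;
- the square of the sum of all $d$ variables.

These forms have a common nonzero root exactly when the system is solvable. Indeed, $u_0=0$ forces all variables to vanish. For $u_0=1$, the second group can be satisfied exactly when all $u_i\in[0,1]$, and the last form only determines $u_*$.

Write the forms as $u^{\mathsf T}M_ju$ with integer matrices $M_j$. Let $w=(\alpha,\beta,Y)$ with $\alpha,\beta\in\mathbb R^d$ and $Y\in\mathbb R^{d\times d}$. It has $\nu=2d+d^2$ coordinates, whose sum we denote by $s$. Define
$$C(w)=1+\alpha^{\mathsf T}Y\beta+|\alpha-\beta|^2+\sum_j\langle M_j,Y\rangle^2.$$
The Cauchy–Schwarz and AM–GM inequalities give
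$$C(w)\ge1-|\alpha||\beta||Y|\ge1-\big(|w|^2/3\big)^{3/2}.\tag{5}$$
So $C\ge0$ on the sphere $|w|^2=3$. Equality holds exactly when $\alpha=\beta$ is a unit vector, $Y=-\alpha\alpha^{\mathsf T}$, and $\alpha$ is a common root of the forms. Thus $C$ has a zero on the sphere exactly when the system is solvable. Every such zero has $s=0$ and lies in $[-1,1]^\nu$.

Let $c_i$ be the coefficient of $w_i^2$ in $C$, and set
$$\widehat C=C-s\sum_ic_iw_i,\qquad U=s^2-|w|^2=2\sum_{i<j}w_iw_j.$$
Both polynomials are multilinear, and the cubic coefficients of $\widehat C$ are nonnegative.

**Step 2: players and items.** The players $x$ and $y$ have baseline $1$. There are *main players* $1,\dots,\nu$ and a *compensator* $0$, all with baseline $\frac12$. Put $\xi_i=p_i$ in $\Gamma_{FO}$, and $\xi_i=1-p_i$ in the other two games. For main players put $w_i=4\xi_i-1\in[-1,3]$. At the baseline, $w=\mathbf 1$.

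For a set $A\subseteq\{0,\dots,\nu\}$ with $1\le|A|\le3$, an *item of $x$ on $A$* is defined as follows.

- In a credit game, it is a paper of score one with authors $A\cup\{x\}$.
- In $\Gamma_{NC_1}$, it is a new *helper* node with baseline $1$, adjacent to $A\cup\{x\}$.

Items of $y$ are defined in the same way.

By (2), as long as the helpers are untouched, an item adds a polynomial $g_A(\xi)$ to its owner's Shapley value. In $\Gamma_{FO}$, $\Gamma_{FC}$ and $\Gamma_{NC_1}$ this polynomial is, respectively,
$$\frac{\prod_{i\in A}\xi_i}{|A|+1},\qquad\int_0^1\prod_{i\in A}(1-t+t\xi_i)\,dt,\qquad\int_0^1(1-t)\prod_{i\in A}(1-t+t\xi_i)\,dt.$$
In $\Gamma_{NC_1}$ the owner's own neighborhood gives one more term, which depends only on the helpers. Each helper thus occurs in two terms, both with values in $[0,1]$. Lowering helpers by a total of $\eta$ raises each of $Sh_x$ and $Sh_y$ by an amount in $[0,2\eta]$. In the credit games we put $\eta=0$.

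The top monomial of $g_A$ is $\prod_{i\in A}\xi_i$, and its coefficient is positive. So the $g_A$ form a triangular basis of the multilinear polynomials of degree at most three, modulo constants. There is an absolute integer constant $\kappa\ge1$ such that the coordinates of any integer polynomial $P$ in this basis are multiples of $1/\kappa$. Their absolute values sum to $O(\|P\|)$.

Call $P$ *realizable* if all its coordinates are nonnegative. In that case $\kappa P$ is, up to an additive constant, the total contribution of $O(\|P\|)$ items. Viewed as polynomials in $\xi$:

- $s$ has positive coordinates on all main singletons, and all its other coordinates are zero;
- $U$ has positive coordinates on all main pairs, and its other nonzero coordinates are on main singletons;
- $\widehat C$ involves only main players and has nonnegative coordinates on triples.

**Step 3: the instance.** Choose a polynomially bounded integer $\omega\ge D$ such that $U+\omega s$ is realizable. Define
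$$W=2(\nu^2-\nu+\omega\nu+3-D/\kappa)\ge9,\qquad K=\nu(12\nu+4\omega+1)+12\|C\|.$$
The polynomial $U+(\omega+2)s$ has positive coordinates on all main singletons and main pairs. So there is a polynomially bounded integer $\Lambda>K$ for which
$$G_x=\widehat C+\Lambda\big(U+(\omega+2)s\big)$$
is realizable. Also let
$$G_y=U+\omega s+W\xi_0.$$

Give $x$ and $y$ items so that, with untouched helpers,
$$Sh_x=c_x+\kappa G_x,\qquad Sh_y=c_y+\kappa G_y$$
for constants $c_x,c_y$. The term $\kappa W\xi_0$ can be produced because $\kappa W$ is a positive integer and $g_{\{0\}}$ has slope $\frac12$ or $\frac16$. Finally, set
$$B=\frac\nu4+\frac12,\qquad\theta=c_x-3\kappa\Lambda.$$
The whole construction takes polynomial time.

The baseline value of $G_y$ is $G_y^*=\nu^2-\nu+\omega\nu+W/2=W-3+D/\kappa$. Writing $\gamma=1-\xi_0\ge0$, we have
$$\delta:=G_y-G_y^*+D/\kappa=3-|w|^2+s^2+\omega s-W\gamma.\tag{6}$$

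**Step 4: a solution gives an attack.** Let $w$ be a zero of $C$ on the sphere. Set $\xi_0=1$ and leave the helpers alone. The cost is $\sum_i(1-w_i)/4+\frac12=B$. By (6), $\delta=0$, so $Sh_y$ drops by exactly $D$. Moreover $\widehat C=0$ and $U=-3$, so $Sh_x=\theta$.

**Step 5: an attack gives a solution.** Consider an attack with $Sh_x(p)\le\theta$ and $Sh_y(p)\ge Sh_y(p^*)-D$. Since lowering helpers only raises $Sh_x$, we have $G_x\le-3\Lambda$.

The cost of the attack is at least $(\nu-s)/4+(\frac12-\gamma)+\eta$. The budget therefore gives
$$\tau:=s+4\gamma\ge4\eta\ge0.$$
The condition on $y$ gives $\kappa\delta+2\eta\ge0$, and hence $\sigma:=\delta+\tau\ge0$.

Let $\Sigma=\sigma+\tau+\gamma$ be the sum of these three nonnegative slacks. Then $|s|\le4\Sigma$. From (6), together with $|s|\le3\nu$ and $-\delta\le\tau$, we get
$$|w|^2-3\le(3\nu+\omega)|s|+\tau\le(12\nu+4\omega+1)\Sigma.$$
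We have $|w|^2\le9\nu$, and on $[0,9\nu]$ the function $\rho\mapsto(\rho/3)^{3/2}$ is increasing with slope at most $\nu$. Also $|\widehat C-C|\le3\|C\|\,|s|\le12\|C\|\Sigma$. Combining these bounds with (5) gives $\widehat C\ge-K\Sigma$.

By (6) again,
$$U+(\omega+2)s+3=\delta+W\gamma+2s=\sigma+\tau+(W-8)\gamma\ge\Sigma.$$
Therefore
$$0\ge G_x+3\Lambda\ge\widehat C+\Lambda\Sigma\ge(\Lambda-K)\Sigma.$$
This forces $\Sigma=0$ and $\widehat C\le0$. Then $s=\gamma=\delta=0$, so $|w|^2=3$ by (6), and $C(w)=\widehat C(w)\le0$. By Step 1 the system is solvable. $\square$

## 8. Related Work

The closest work is [13], which builds on the reliability games of [3, 4]. Its hardness result is the NP-hardness of removal attacks in $\Gamma_{FO}$. Other problems about Shapley values are known to be hard. These include false-name manipulation in weighted voting games, which is PP-hard [20], and maximizing group Shapley centrality [6]. In weighted voting games, however, evaluating the index is already intractable. We are not aware of an earlier $\exists\mathbb R$-completeness result for manipulating a power index.

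Universality and $\exists\mathbb R$-completeness are known for Nash equilibria [9, 22], where a reduction can use many multilinear constraints at once. Here it has one objective, one budget and at most one protected player. The notion of approximation in Corollary 1(a) is the one studied in [10]. Irrational and exponentially long solutions in general polynomial optimization are examined in [7].

Several ingredients have precedents. Testing polynomials for negative values is shown to be $\exists\mathbb R$-hard in [23], and for degree four in [8]. Lemma 2 is a variant of those results. Trading squares for cross terms when the sum of the variables is fixed is familiar from Motzkin and Straus [18]. Encoding a quartic problem by a cubic on a sphere goes back to Nesterov [19], and [16] proves $\exists\mathbb R$-hardness for quartic forms on the sphere. Theorem 4 uses pipage rounding [2], the guessing of a face as in Vavasis [24], and the sampling algorithm of [12].

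## 9. Conclusions and Open Issues

The greedy attacks of [13] change at most one player partially. With a single target, some optimal attack has this form in four of the five games, although it is NP-hard to find. The form is lost for threshold centrality with $k\ge2$, and in all five games once a player is protected. The general problem is then $\exists\mathbb R$-complete.

Our lower bounds concern the exact optimal value, the existence of a beneficial attack, and the location of an optimum. They do not rule out short attacks that are optimal up to a small additive error.

Three questions remain. Is Attack for $\Gamma_{NC_2}$ still $\exists\mathbb R$-hard on trees? Is Bicriteria Attack still $\exists\mathbb R$-hard when the budget is unlimited? In the credit games with $D=0$, how hard is it to decide whether the target can be harmed at all?

## Appendix

### A. Proof of Lemma 2

(a) Use variables $u_i,u_i'\in[0,1]$ for $1\le i\le m$, and constants $u_0=u_0'=1$. Put
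$$e_i=4u_i-u_{i-1}u_{i-1}',\qquad e_i'=4u_i'-u_{i-1}u_{i-1}',\qquad T_m=\sum_{i=1}^m(e_i^2+e_i'^2)-u_m^2.$$
Let $\varepsilon_0=1$ and $\varepsilon_i=\varepsilon_{i-1}^2/4$, so that $\varepsilon_m=4^{1-2^m}\le2^{-2^m}$. At $u_i=u_i'=\varepsilon_i$ we have $T_m=-\varepsilon_m^2<0$.

At an arbitrary point of the cube, let $\rho$ be the largest of the $|e_i|$ and $|e_i'|$. Let $\delta_i=\max\{|u_i-\varepsilon_i|,|u_i'-\varepsilon_i|\}$. Then $\delta_0=0$ and $4\delta_i\le\rho+2\delta_{i-1}$, so $\delta_i\le\rho/2$ by induction. Thus $u_m^2\le2\varepsilon_m^2+\rho^2/2$, and $T_m\ge-2\varepsilon_m^2\ge-2^{-2^m}$.

(b) We use the following special case of [14, Theorem 1]. Let $n\ge2$, and let $g\in\mathbb Z[z_1,\dots,z_n]$ have degree at most four and coefficients of absolute value at most $M$, where $M\ge6n$. Then the minimum of $g$ on $[0,1]^n$ is either zero or has absolute value at least $(16M4^n)^{-n8^n}$.

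Apply this to $g=\sum_eq_e^2$. Choose a polynomially bounded $m$ for which $2^{-2^m}$ is smaller than the bound. Then $Q=g+T_m$, on disjoint sets of variables, has the required properties. $\square$

### B. Proof of Theorem 4

**(a) Membership in NP.** Let $\xi_j=p_j$ in $\Gamma_{FO}$, and $\xi_j=1-p_j$ in the other three games. By (2), $Sh_x$ is a multilinear polynomial in $\xi$ with nonnegative coefficients. So some optimal attack has $\xi\le\xi^*$, where $\xi^*$ is the baseline. In that region the cost is $\sum_jc_j(\xi_j^*-\xi_j)$, with $c_j\in\{L_j,R_j\}$.

Suppose that two coordinates $i,j$ lie strictly between $0$ and their baselines. Add $\epsilon/c_i$ to $\xi_i$ and subtract $\epsilon/c_j$ from $\xi_j$. The cost is unchanged, and $Sh_x$ is concave in $\epsilon$. One endpoint of the allowed range of $\epsilon$ is therefore also optimal, and it has fewer such coordinates.

Repeating this leaves at most one such coordinate. Lower it until it reaches $0$ or the budget is exhausted. The result is an optimal attack of polynomial bit length.

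**(a) Hardness.** Vertex Cover is NP-complete on cubic graphs [11]. Take such a graph, with $n$ vertices and edge set $E$, and a bound $K\le n$. Make each vertex a player with baseline $\frac12$, and give $x$ one item (Section 7.4) on each edge. Use unit costs and $B=K/2$. With untouched helpers,
$$Sh_x=c+\beta_1\sum_i\xi_i+\beta_2\sum_{ij\in E}\xi_i\xi_j$$
for constants $c$, $\beta_1\ge0$ and $\beta_2>0$. Lowering helpers can only raise this value.

Put $\theta=c+\beta_1(n-K)/2$. The budget forces $\sum_i\xi_i\ge(n-K)/2$. So $Sh_x\le\theta$ implies that $\{i:\xi_i=0\}$ is a vertex cover. Each of its members costs $\frac12$, so it has at most $K$ members. Conversely, setting $\xi_i=0$ on a vertex cover of size exactly $K$ achieves $\theta$.

**(b)** With at most two authors per paper, $Sh_x$ and $Sh_y$ are affine in the reliabilities that may change. The cost is convex and piecewise linear, so the problem is a linear program.

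With three authors, hardness follows from (a) by adding a player $y$ with no papers. For membership in NP we use [12, Theorem 1.2]. Given a fixed number of integer equations of degree at most two, it computes in polynomial time a set of points meeting every connected component of their real solution set. The points are given by real univariate representations, so linear inequalities can be tested at them in polynomial time [5, Chapter 10].

Guess for each player whether its reliability goes up or down. The attacks with these directions form an explicitly given polytope $\mathcal P$. The conditions on $Sh_x$ and $Sh_y$ are three non-strict inequalities of degree at most two, and they define a closed set $Z$.

Suppose that $Z$ meets $\mathcal P$. Let $\Phi$ be a minimal face of $\mathcal P$ that meets $Z$, and let $\mathcal L$ be its affine hull. By minimality, $Z\cap\Phi$ lies in the relative interior of $\Phi$. It is therefore both open and closed in $Z\cap\mathcal L$.

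Guess the tight constraints that define $\mathcal L$, and parametrize $\mathcal L$ over the rationals. Turn the three inequalities into quadratic equations by adding squared slack variables. Compute the sample points, and accept if one of them projects into $\mathcal P$.

An accepted point is a valid solution. Conversely, for the correct guesses, the preimage of $Z\cap\Phi$ is a nonempty open and closed subset of the solution set of the equations. It contains a whole connected component, and hence a sample point. $\square$
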